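# Ranking Close to the Top From Pairs and Longer Lists: Information, Query Complexity and Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrieval systems are judged mainly by what they place near the top. The known approximation schemes for ranking from arbitrary pairwise preferences, however, treat all positions alike. We study the loss that charges a violated preference $\alpha_i$, where $i$ is the higher of its two output positions and $\alpha$ is any nonincreasing, nonnegative discount. We give a randomized polynomial-time approximation scheme for this entire family.

We then determine how many raters are needed when each rater orders at most $k$ of the $n$ items. For each position with $\alpha_i>0$, let $h_i$ be the distance over which the discount falls by a factor $1-\varepsilon$. Put $x_i=(n-i)/h_i$ and $\Phi=\frac1k\sum_i x_i+\max_i x_i$. Approximation ratio $1+\varepsilon/2$ requires $\Omega(\varepsilon\Phi)$ raters. Ratio $1+O(\varepsilon)$ is attained with $O(\varepsilon^{-12}\Phi\log^2n)$ independent raters, in polynomial time for small fixed $\varepsilon$. The upper bound assumes that the probability of preferring one item to another is unaffected by the rest of the list, which is no restriction when $k=2$.

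It follows that for the DCG discount, and for a known cutoff $t\le n/2$, complete rankings save only polylogarithmic factors over single comparisons in the worst case. If the cutoff is announced only after the judgments are collected, every constant ratio requires $\Omega(n^2)$ comparisons.

**Categories and Subject Descriptors:** H.3 [Information Storage and Retrieval]; F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Theory; Algorithms

**Keywords:** Preference judgments, Position discounts, Active learning, Approximation schemes

## 1. INTRODUCTION

Preference judgments are a natural source of ground truth for ranking, but there are quadratically many of them. Radinsky and Ailon [17] asked which subsets should be shown to raters, whether sets larger than pairs add information, how an ordering should be evaluated, and how a good one can be computed. They analyzed a loss that counts all pairs equally, and left open the version that favors the top of the output. This work answers the four questions for that version.

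Let $V$ be a set of $n\ge2$ items. A *preference matrix* has entries $w(u,v)\in[0,1]$ with $w(u,v)+w(v,u)=1$ for $u\ne v$, and zero diagonal. A *discount* is a sequence $1=\alpha_1\ge\dots\ge\alpha_n=0$, and $t$ denotes its last positive position. A ranking $\pi$ puts item $u$ in position $\pi(u)$ and has loss

$$L_w(\pi)=\sum_{\pi(u)<\pi(v)}\alpha_{\pi(u)}\,w(v,u).$$

The value $\alpha_n$ never appears, so setting it to zero is only a convention. We write $\mathrm{OPT}$ for the minimum loss and $\pi^*$ for a fixed minimizer. The *top-$t$ loss* has $\alpha_1=\dots=\alpha_t=1$, and ignores preferences among the remaining items.

A *query* is a set of at most $k$ items, where $2\le k\le n$. A fresh, independent rater returns a random ordering of the set, in which $u$ precedes $v$ with probability $w(u,v)$. Queries may be adaptive. For $k=2$, a response is one noisy bit and $w$ is arbitrary. For $k\ge3$, the model assumes *stability*: context may change the joint law of the response, but not its pairwise marginals. The experiments in [17] support stability for ordinary triplets, though not for specially constructed decoys.

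For $0<\varepsilon<1$ and $i\le t$, define

$$h_i=\min\{h\ge1:\alpha_{i+h}\le(1-\varepsilon)\alpha_i\},\qquad x_i=\frac{n-i}{h_i},\qquad \Phi=\frac1k\sum_{i\le t}x_i+\max_{i\le t}x_i .$$

Below, *efficient* means running in time $f(\varepsilon)$ times a fixed polynomial in the size of the rational input.

**THEOREM 1.1.** *There are absolute constants $C,\varepsilon_0>0$ such that the following hold in the above model, for every discount and every $k$.*

1. *For $\varepsilon\le\varepsilon_0$, an efficient algorithm makes $O(\varepsilon^{-12}\Phi\log^2n)$ queries and, with probability at least $0.9$, returns a ranking of loss at most $(1+C\varepsilon)\mathrm{OPT}$.*
2. *For $0<\varepsilon<1$, any algorithm that attains loss at most $(1+\varepsilon/2)\mathrm{OPT}$ with probability at least $2/3$ on every instance needs at least $\varepsilon\Phi/12$ queries in the worst case.*

**THEOREM 1.2.** *Given any preference matrix, any discount and any $\varepsilon>0$, an efficient randomized algorithm returns a ranking of loss at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $0.99$.*

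**Table 1: The order of $\Phi$ for fixed $\varepsilon$**

| Discount (for $i<n$) | $\Phi$ |
|---|---|
| Unweighted, $\alpha_i=1$ | $n/k$ |
| DCG, $\alpha_i=1/\log_2(i+1)$ | $n$ |
| Reciprocal rank, $\alpha_i=1/i$ | $n+(n/k)\log n$ |
| Top-$t$, with $t\le n/2$ | $n+(n/k)\log(t+1)$ |
| Geometric, $\alpha_i=p^{i-1}$, fixed $0<p<1$ | $n^2/k$ |

The answers to the four questions are as follows.

- **Information.** Under stability, the worth of a long list depends on the discount. Up to logarithmic factors, lists of length $k$ save a factor $k$ for the unweighted and geometric losses, and save nothing in the three middle rows of Table 1. Our algorithm only reads pairwise comparisons from each list.

- **Query Complexity.** One formula gives the number of raters for all discounts and list lengths. For fixed $\varepsilon$, it is exact up to a factor $\log^2n$ and a constant rescaling of $\varepsilon$.

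- **Evaluation.** The collected judgments can be reused to compare other systems under the same discount (Section 4.4). In general they cannot be reused under another discount: a collection that supports ratio $A$ at every cutoff needs $\Omega(n^2/(Ak))$ queries (Section 3.2).

- **Computational Complexity.** Exact optimization is NP-hard even without weights [5]. Theorem 1.2 gives an approximation scheme with the discount as part of the input.

## 2. BACKGROUND AND MOTIVATION

### 2.1 The Unweighted Loss

The unweighted problem is minimum feedback arc set in tournaments. Ailon, Charikar and Newman [3] analyzed QuickSort for it, and Kenyon-Mathieu and Schudy [15] found an approximation scheme. Ailon [1] showed that $n\,\mathrm{polylog}\,n$ pairs suffice for fixed accuracy.

Ailon, Begleiter and Ezra [2] sample pairs at a rate inversely proportional to their distance in a reference ranking. With $O(\varepsilon^{-3}n\log^4n)$ queries per iteration, they estimate all loss differences from that ranking, and then minimize the estimate. We borrow this sampling rate and the form of its guarantee. We add a second rate determined by the discount, and a convex certificate that lets us replace the sample by a true preference matrix.

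### 2.2 Favoring the Top

Discounted preference measures such as *wpref* come from Carterette et al. [9, 10]. Clarke et al. [11] study the practical cost of judging top results. The top-$t$ loss is equivalent to the scored-tuples objective of Procaccia, Reddi and Shah [16], which interpolates between the Borda and Kemeny rules. They note that it is NP-hard in general and polynomial for constant $t$. We know of no earlier approximation scheme for general $t$.

Ailon and Mohri [4] analyze QuickSort with weights attached to positions in a *ground truth* ranking, and Proposition 4.1 adapts their theorem. Our weights follow the *output*. Moving an item therefore reprices its preferences even against items that it never passes, and this is the source of our lower bounds.

Other related results concern different objectives. They include aggregation under a top-weighted distance between permutations [7], recovery of the top set under a score gap [19], and the value of subset feedback in the Plackett–Luce model [18].

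### 2.3 Tools

When the items are named $1,\dots,n$, let $\mathrm{Inv}(\pi)=\{(u,v):u<v,\ \pi(u)>\pi(v)\}$. We use four published results.

- **Footrule inequality [12].** $\sum_u|\pi(u)-u|\le2|\mathrm{Inv}(\pi)|$.
- **Unweighted scheme [15].** Theorem 1.2 holds for the unweighted loss.
- **Weak regularity [13].** Given $M\in[0,1]^{W\times W}$ and $\zeta>0$, a randomized algorithm running in time $f(\zeta)\,\mathrm{poly}$ finds, with probability at least $0.9$, a partition of $W$ into $2^{O(1/\zeta^2)}$ classes with the following property. Replacing $M$ by its block averages changes the sum over any rectangle by at most $\zeta|W|^2$.
- **Bernstein's inequality [21].** Let $Y_j$ be independent centered $d\times d$ matrices of spectral norm at most $M$. If $\sum\mathbb E Y_jY_j^T$ and $\sum\mathbb E Y_j^TY_j$ have norm at most $\nu$, then $\Pr[\|\sum Y_j\|\ge s]\le2d\exp(-s^2/(2\nu+2Ms/3))$.

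## 3. HOW MUCH DO LONGER LISTS HELP?

### 3.1 A Lower Bound for Every Discount

Suppose a small minority strongly dislikes one item. If the discount falls quickly at that item's position, it pays to demote the item, and the algorithm must find the minority.

**PROOF OF THEOREM 1.1(2).** In the base instance, all raters hold the order $1,\dots,n$, so $\mathrm{OPT}=0$. Let $\mathcal E$ be the event that the output agrees with this order in positions $1,\dots,t$. Only these outputs have zero loss, so $\mathcal E$ has probability at least $2/3$.

Fix $i\le t$ and put $p=\min\{1,2/(\varepsilon x_i)\}$. In instance $i$, each rater independently *dissents* with probability $p$, by moving item $i$ to the bottom. Every output in $\mathcal E$ now has loss $\alpha_ip(n-i)>0$. If $p=1$, the optimum is zero. Otherwise, moving $i$ down $h_i$ places gives loss at most

$$\alpha_ih_i+(1-\varepsilon)\alpha_ip(n-i)=(1-\varepsilon/2)\,\alpha_ip(n-i).$$

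In both cases the outputs in $\mathcal E$ fail the guarantee. Hence $\mathcal E$ has probability at most $1/3$ on instance $i$.

Let $q_i$ be the expected number of queries containing $i$ on the base instance. Couple the two runs so that they agree until a dissenter receives such a query. This happens with probability at most $pq_i$, so $q_i\ge1/(3p)\ge\varepsilon x_i/6$.

A budget of $T$ queries satisfies $T\ge\max_iq_i$ and $kT\ge\sum_iq_i$. Averaging the two resulting bounds gives $T\ge\varepsilon\Phi/12$. □

For $k=2$, the bound survives up to a constant if a query reveals $w(u,v)$ exactly, as in [17]. In that case form instance $i$ by reversing a uniformly random set of $\min\{n-i,\lceil2h_i/\varepsilon\rceil\}$ pairs $(i,v)$ with $v>i$. The same loss comparison applies, and each base query containing $i$ hits this set with probability at most $3/(\varepsilon x_i)$.

### 3.2 Can the Cutoff Be Chosen Afterward?

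**PROPOSITION 3.1.** *Suppose an algorithm makes at most $T$ queries and is only then told $t$. Suppose that for every instance and every $t<n$, it attains top-$t$ loss at most $A\cdot\mathrm{OPT}$ with probability at least $2/3$. Then $T\ge n(n-1)/(12Ak)$.*

**PROOF.** For cutoff $t$, use instance $t$ with $p=\min\{1,2A/(n-t)\}$. If $p=1$, the optimum is zero. Otherwise, outputs in $\mathcal E$ cost $2A$, whereas exchanging items $t$ and $t+1$ costs at most $1$. As before, $q_t\ge(n-t)/(6A)$. The queries do not depend on $t$, so we may sum these inequalities over $t$. □

A natural approach, suggested in [17, Section 4.2], is to prune a recursive sorting procedure to its first $t$ outputs. Pruning leaves those outputs unchanged. So if the full procedure uses $n\,\mathrm{polylog}\,n$ pairs, its worst-case ratio at some cutoff is at least $n/\mathrm{polylog}\,n$.

## 4. WHICH LISTS SHOULD THE RATERS SEE?

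We construct a preference matrix $w'$ that can stand in for $w$. Figure 1 outlines the algorithm.

```
1. Obtain a reference ranking σ by QuickSort.             (4.1)
2. Query random matchings, at rates set by σ and α.       (4.2)
3. Fit a preference matrix w′ to the responses.           (4.3)
4. Mix w′ with a small amount of σ, and apply
   the approximation scheme of Theorem 1.2.               (5.3)
```
**Figure 1: The algorithm of Theorem 1.1.**

### 4.1 A Reference Ranking

Run QuickSort in parallel rounds. In each unfinished segment, choose a uniform pivot, split the other items into groups of at most $k-1$, and add the pivot to each group. These sets have total size at most $2n$, so they can be packed into $O(n/k)$ queries. Ask each query twice. Every nonpivot item uses its own fair coin to select one of its two responses, and goes to the side of the pivot given by that response.

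Let $\sigma$ be the result, and let $w_\sigma$ be its $0/1$ preference matrix. Define $D(\pi)=L_{w_\sigma}(\pi)$. Although $\sigma$ may have a poor approximation ratio, every fixed ranking of small loss is close to it.

**PROPOSITION 4.1.** *For each fixed $\pi$, we have $\mathbb E D(\pi)\le6L_w(\pi)$. With probability at least $0.99$, the procedure ends within $O((n/k)\log n)$ queries.*

**PROOF.** We use the charging method of [3, 4]. Each pair is decided exactly once, and at that moment we charge it its term in $L_w(\pi)$. The total charge is $L_w(\pi)$. If one member of the pair is the pivot, its expected contribution to $D(\pi)$ equals its charge.

Every other pair is separated by a third item. Consider a triple in a current segment, named $1,2,3$ in the order of $\pi$. Its members are equally likely to be the pivot. Let $A\ge A'$ be the discounts of the first two, and put $a=w(2,1)$, $b=w(3,2)$, $c=w(3,1)$. If comparisons were independent, the expected charge, summed over the three pivots, would be

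$$\begin{aligned}\beta&=Ac[(1-a)(1-b)+ab]+Aa[c(1-b)+(1-c)b]+A'b[a(1-c)+(1-a)c]\\&\ge A[c(1-b)+ab]+A'b(1-a)c.\end{aligned}$$

Thus $\beta$ is at least each of $Aab$, $Ac(1-b)$, $A\min\{a,c\}$ and $A'c$. Whatever the pivot, the other two items use different responses with probability at least $1/2$. The actual summed expected charge is therefore at least $\beta/2$.

Pivot $2$ contributes $A$ to $D$ when it produces the order $321$, and pivot $3$ contributes $A$ when it produces $231$. With different responses, these events have probabilities $ab$ and $c(1-b)$. With a shared response, each has probability at most $\min\{a,c\}$. Pivot $1$ contributes $A'$ when it produces $312$, which has probability at most $c$. The summed expected contribution is at most $3\beta$, proving the first claim.

Every tournament on three items has a vertex that separates the other two. So the three separation probabilities sum to at least $1$ under independence, and to at least $1/2$ in our procedure. A segment of size $s$ therefore decides at least $s-1+\binom s3/(2s)\ge\binom s2/6$ pairs in expectation. The expected number of undecided pairs shrinks by a factor $5/6$ per round, and $O(\log n)$ rounds suffice. □

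For the rest of this section, rename the items so that $\sigma$ is the identity. Assume $\varepsilon\le1/4$.

### 4.2 Two Sampling Rates

For $u<v$, put $r_{uv}=w(v,u)$. Regard $r$ as an upper triangular matrix with row sums $R_u$. Checking each pair gives

$$L_w(\pi)=D(\pi)+\sum_u\alpha_{\pi(u)}R_u-\sum_{(u,v)\in\mathrm{Inv}(\pi)}(\alpha_{\pi(u)}+\alpha_{\pi(v)})\,r_{uv}.\tag{4.1}$$

Without discounts, the middle term would not depend on $\pi$. With discounts, it calls for extra samples wherever $\alpha$ changes quickly.

Call positions $i<j$ *far apart* if $i\le t$ and $j\ge i+h_i$. Let $g_u$ be the distance from $u$ to the nearest position far from it. Such a position exists because $\alpha_1>0=\alpha_n$. Our sampling rate is

$$\lambda_{uv}=\frac1{v-u}+\frac1{g_u}\qquad(u<v).$$

Note that $x_i\ge1$ and $x_t=n-t$, so $\sum_ix_i\ge n-1$.

**PROPOSITION 4.2.** *The total rate is $O(\log n\cdot\sum_ix_i)$. The total rate of the pairs containing any one item is $O(\log n\cdot\max_ix_i)$.*

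**PROOF.** The terms $1/(v-u)$ contribute $O(\log n)$ per item. For the other terms, either $g_u=h_u$, or $g_u=u-p\ge h_p$ for some $p<u$. In both cases $(n-u)/g_u\le\max_ix_i$. This also gives $\sum_{u<n}1/g_u=O(\log n\cdot\max_ix_i)$, and the second claim follows.

For the first claim we bound $\sum_u(n-u)/g_u$. Items with $g_u=h_u$ contribute at most $\sum_ix_i$. The sequence $p+h_p$ is nondecreasing. Hence $p$ is the last far position above $u$ exactly when $h_p\le u-p\le h_{p+1}$, where we set $h_{t+1}=n-t$. Writing $H$ for the harmonic numbers, the remaining items contribute at most

$$\sum_{p\le t}(n-p)\Big(\frac1{h_p}+H(h_{p+1})-H(h_p)\Big)\le\sum_px_p+(n-1)H(n),$$

by summation by parts. □

To turn rates into lists, form a multigraph with $\lceil n\lambda_{uv}\rceil\le2n\lambda_{uv}$ copies of each pair. Color its edges greedily, and split each color class into matchings of at most $\lfloor k/2\rfloor$ edges. By Proposition 4.2, this yields $N=O(n\Phi\log n)$ matchings. The fraction containing $(u,v)$ is some $p_{uv}\ge n\lambda_{uv}/N$.

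Let $\eta$ be a sufficiently small constant multiple of $\varepsilon^6$, and let $K$ be a sufficiently large constant multiple of $\eta^{-2}\log n$. Draw

$$T=\lceil KN/n\rceil=O(\varepsilon^{-12}\Phi\log^2n)$$

matchings independently and uniformly, and query the vertex set of each. Start with $\hat r=0$. Whenever a matched pair $u<v$ is returned with $v$ first, add $1/(Tp_{uv})$ to $\hat r_{uv}$. Then $\mathbb E\hat r=r$, and each increment is at most $\min\{v-u,g_u\}/K$.

### 4.3 Fitting a Preference Matrix

The entries of $\hat r$ can be very large, so we replace it by a bounded matrix. Let $r'$ be strictly upper triangular with entries in $[0,1]$. Write $R'_u$ and $\hat R_u$ for the row sums of $r'$ and $\hat r$. Call $r'$ a *$\mu$-fit* if the following hold.

- **(a)** For each $u$ and each interval $I$ that starts at $u+1$ or ends at $u-1$, the sum of $\hat r-r'$ over the pairs joining $u$ to $I$ has absolute value at most $\mu|I|$.
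- **(b)** For each interval $J$, the restriction of $\hat r-r'$ to $J\times J$ has spectral norm at most $\mu|J|$.
- **(c)** For each $u$, we have $|\hat R_u-R'_u|\le\mu(R'_u+g_u)$.

**PROPOSITION 4.3.** *With probability at least $0.99$, the true matrix $r$ is an $\eta$-fit.*

**PROOF.** Queries are independent, and each uses a given item in at most one matched pair. In (a), the independent terms lie in $[0,|I|/K]$ and have total variance at most $|I|^2/K$. In (c), they lie in $[0,g_u/K]$ and have total variance at most $R_ug_u/K$.

In (b), let $Y$ be one query's contribution to $J\times J$. It has at most one nonzero entry in each row and column. Thus $\|Y\|\le|J|/K$, and both $YY^T$ and $Y^TY$ are diagonal, however the rater's answers are correlated. Their expectations, summed over the queries, have norm at most $|J|^2/K$. Centering at most doubles the first bound and does not increase the second.

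By Bernstein's inequality, each of the $O(n^2)$ conditions fails with probability at most $2n\exp(-\eta^2K/4)$. □

Assume this event from now on. Call row $u$ *light* if $\hat R_u\le\varepsilon g_u/2$, and *heavy* otherwise. Define $B(r')=\sum_{u\text{ light}}\alpha_uR'_u$.

We can compute, in polynomial time, a $3\eta$-fit $r'$ with $B(r')\le B(r)$. The constraints are convex, so the ellipsoid method finds a $2\eta$-fit whose objective exceeds that of any $\eta$-fit by at most $\alpha_t\eta/(2n)$. Subtract $\eta/(2n)$ from every entry, truncating at zero. The result is a $3\eta$-fit, and its objective either is zero or has fallen by at least $\alpha_t\eta/(2n)$.

Let $w'$ be the preference matrix determined by $r'$, and put $Z=r'-r$. Since $\eta\le\varepsilon^2/100$, condition (c) gives

$$R_u,R'_u\le\varepsilon g_u\ \text{ for light }u,\qquad |R'_u-R_u|\le\varepsilon R_u\ \text{ for heavy }u.\tag{4.2}$$

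For the second statement, use that a heavy row has $R_u\ge\varepsilon g_u/3$.

The entries of $Z$ lie in $[-1,1]$, and $Z$ satisfies the bounds in (a) and (b) with $\mu=4\eta$. These polynomially many conditions control all $n!$ rankings.

**PROPOSITION 4.4.** *For every $\pi$, we have $\big|\sum_{\mathrm{Inv}(\pi)}Z_{uv}\big|\le\varepsilon|\mathrm{Inv}(\pi)|$.*

**PROOF.** Put $\theta=\eta^{1/6}$, $d_u=|\pi(u)-u|$ and $F=\sum_ud_u$. By the footrule inequality and the choice of $\eta$, it suffices to prove a bound of $O(\theta F)$.

Let $I_u$ be the closed interval between $u$ and $\pi(u)$. Inverted items have intersecting intervals. For an integer $s$, let $m(s)$ count the items with $d_u>0$ and $s\in I_u$. Then $\sum_sm(s)\le2F$. Also $|m(s+1)-m(s)|\le2$, since each position is an endpoint of at most two intervals. Call $u$ *long* if $d_u>0$ and $m(u)+m(\pi(u))\le\theta d_u$, and *short* otherwise.

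*Inversions containing a long item.* Let $u$ be long. Apart from at most $\theta d_u$ exceptions, every other interval $I_v$ is either strictly inside $I_u$ or disjoint from it. Such a $v$ is inverted with $u$ exactly when $v\in I_u$. By (a), the inversions containing $u$ contribute at most $(4\eta+\theta)d_u$ in absolute value.

Summing over long items counts an inversion between two of them twice. In such a pair, one interval contains an endpoint of the other, so there are at most $\theta F$ such pairs. The total is $O(\theta F)$.

*Inversions between short items.* First we show that, for any subset $S$ of an interval $J$, the inversions within $S$ contribute $O(\sqrt\eta\,|J|^2)$. Split $S$, in the order of $\pi$, into at most $\lceil\eta^{-1/2}\rceil$ groups of size at most $\lceil\sqrt\eta\,|J|\rceil$. At most $\sqrt\eta\,|J|^2$ pairs lie within groups. Because $Z$ is upper triangular, the inversions between one group and all earlier groups contribute exactly a rectangle sum of $Z$. By (b), this is at most $4\eta|J|^2$ in absolute value. Summing over the groups proves the bound.

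Now take a short inverted pair $u,v$ with $d_u\ge d_v$. Some endpoint $s$ of $I_u$ has $m(s)>\theta d_u/2$. Both $u$ and $v$ lie within $2d_u$ of $s$, and hence in the ball of radius $4m(s)/\theta$ about $s$.

Choose disjoint balls from this family greedily, by decreasing radius. Every ball is then contained in the threefold enlargement of a chosen one. Since $m$ changes by at most $2$ per step, its sum over the ball about $s$ is at least $m(s)^2/2$. The chosen centers therefore satisfy $\sum m(s)^2\le4F$.

The enlargements give intervals $J_1,J_2,\dots$ of positions with $\sum|J_j|^2=O(F/\theta^2)$, and each short inverted pair lies in one of them. Discard intervals contained in others, and number the rest from left to right. The intervals containing a given pair are then consecutive. So the desired sum equals the sum of the contributions within each $J_j$, minus those within each $J_j\cap J_{j+1}$. Its absolute value is $O(\sqrt\eta\,F/\theta^2)=O(\theta F)$. □

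### 4.4 Is the Fitted Matrix a Good Substitute?

**PROPOSITION 4.5.** *Let $\kappa=B(r)-B(r')\ge0$. There is an absolute constant $c_0$ such that, for every $\pi$,*

$$|L_{w'}(\pi)+\kappa-L_w(\pi)|\le c_0\varepsilon\,(L_w(\pi)+D(\pi)).$$

**PROOF.** We compare (4.1) for $w'$ and for $w$. Write $D=D(\pi)$ and $S=\sum_u\alpha_{\pi(u)}R_u$. The last sum in (4.1) is at most $2D$, so $S\le L_w(\pi)+D$.

*The inversion terms differ by at most $3\varepsilon D$.* Every discount is a nonnegative combination of top-$s$ discounts, so it suffices to check these. Obtain $\pi_1$ from $\pi$ by sorting the items after position $s$ increasingly. Obtain $\pi_2$ by also sorting the first $s$ items. Then $|\mathrm{Inv}(\pi_2)|\le|\mathrm{Inv}(\pi_1)|=D$, and the difference in question is $2\sum_{\mathrm{Inv}(\pi_1)}Z_{uv}-\sum_{\mathrm{Inv}(\pi_2)}Z_{uv}$. Apply Proposition 4.4.

*Heavy rows* change the middle term by at most $\varepsilon S$, by (4.2).

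*Light rows.* An item with $\pi(u)<u$ precedes at least $u-\pi(u)$ smaller items. Therefore

$$\sum_{\pi(u)<u}\alpha_{\pi(u)}(u-\pi(u))\le D.$$

Each gap between adjacent positions is crossed equally often in the two directions. Consequently

$$\sum_{\pi(u)>u}\ \sum_{i=u}^{\pi(u)-1}\alpha_i=\sum_{\pi(u)<u}\ \sum_{i=\pi(u)}^{u-1}\alpha_i\le D.$$

Suppose $u$ and $\pi(u)$ are far apart. If $u$ moves up, then $g_u\le u-\pi(u)$. If it moves down, then $\alpha_ug_u\le\alpha_uh_u\le2\sum_{i=u}^{\pi(u)-1}\alpha_i$. So the sum of $|\alpha_{\pi(u)}-\alpha_u|g_u$ over these items is at most $3D$. Every other item has $|\alpha_{\pi(u)}-\alpha_u|\le2\varepsilon\alpha_u$. By (4.2),

$$\Big|\sum_{u\text{ light}}\alpha_{\pi(u)}R_u-B(r)\Big|\le2\varepsilon B(r)+3\varepsilon D,$$

and the same inequality holds for $r'$. It follows that $B(r')\le B(r)=O(S+D)$, and that the light rows change the middle term by $-\kappa\pm O(\varepsilon(S+D))$. Adding the three parts finishes the proof. □

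The unknown constant $\kappa$ cancels when two systems are compared. Fix any rankings $\pi,\pi'$ independently of the collected judgments. By Propositions 4.1, 4.3 and 4.5 and Markov's inequality, with probability at least $0.9$ the value $L_{w'}(\pi)-L_{w'}(\pi')$ is within $O(\varepsilon)(L_w(\pi)+L_w(\pi'))$ of their true loss difference.

## 5. HOW DO WE FIND A GOOD RANKING?

We now prove Theorem 1.2, so the matrix $w$ is known.

### 5.1 Discounts With Few Values

The unweighted scheme can handle positions away from the drops of $\alpha$. Near the drops, we guess coarse statistics and solve an assignment problem, in the spirit of [6, 13]. A single flow computation accounts for the items that travel between these regions.

**PROPOSITION 5.1.** *Theorem 1.2 holds for discounts with at most $q$ distinct positive values, all in $[\gamma,1]$, with a running-time factor $f(\varepsilon,q,\gamma)$.*

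**PROOF.** Losses can be computed, so we may try several guesses or repeat a random step, and keep the best result. Constant success probability is therefore enough.

Simulate Proposition 4.1 with $k=2$. With probability at least $1/2$, we have $D(\pi^*)\le12\,\mathrm{OPT}$. Rename the items so that $\sigma$ is the identity, and sort the items after position $t$ in $\pi^*$. Sorting changes neither its loss nor $D$, and afterward $|\mathrm{Inv}(\pi^*)|\le12\,\mathrm{OPT}/\gamma$. If this bound is below $1$, then $\sigma$ is optimal. Otherwise guess a power of two $\rho\ge1$ with

$$12\,\mathrm{OPT}/\gamma\le\rho^2\le48\,\mathrm{OPT}/\gamma.$$

For any $\theta\in(0,1)$ we will achieve additive error $O_q(\theta\rho^2)$, where the hidden constant depends only on $q$. Choosing $\theta$ small then proves the proposition. Below, *bounded* means bounded by a function of $q$ and $\theta$.

*Step 1: Windows and stretches.* Let $t_1,t_2,\dots$ be the at most $q$ positions after which $\alpha$ drops. Let $Y(s)$ count the items for which exactly one of $u,\pi^*(u)$ is at most $s$. The footrule inequality gives $\sum_sY(s)\le2\rho^2$. Hence some integer $\ell\in[\rho,\rho e^{3q/\theta}]$ satisfies

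$$\sum_j\big(Y(t_j-\ell)+Y(t_j+\ell)\big)\le y:=\theta\rho^2/\ell.$$

Indeed, over this range the left sides sum to at most $2q\rho^2$, and the right sides sum to at least $3q\rho^2$. Guess $\ell$.

Let $W$ be the set of positions in the *windows* $(t_j-\ell,t_j+\ell]$. Its complement consists of at most $q+1$ maximal intervals, called *stretches*, and $\alpha$ is constant on each. In passing from $\sigma$ to $\pi^*$, at most $y$ items leave any stretch and at most $y$ enter it. We have

$$y|W|\le2q\theta\rho^2,\qquad y^2\le y\rho\le\theta\rho^2.\tag{5.1}$$

Both $|W|/y$ and $|W|/\rho$ are bounded. Cut $W$ into a bounded number of intervals of length at most $\lceil y\rceil$, with $\alpha$ constant on each. These intervals and the stretches are the *cells*.

*Step 2: Ordering the stretches.* Obtain $\tau$ from $\sigma$ by applying the unweighted scheme, with accuracy $\theta$, to each stretch of positive discount. We claim that $\pi^*$ can be modified at small cost so that the items staying in a stretch follow $\tau$.

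Let $U$ be the original items of such a stretch, and let $U_0$ be those that stay there in $\pi^*$. Write $c(\pi,U)$ for the unweighted loss of $\pi$ restricted to $U$. Every pair meeting $U_0$ has discount at least $\gamma$ in $\pi^*$, so $c(\pi^*,U)\le\mathrm{OPT}/\gamma+y^2\le2\rho^2$. Thus $c(\tau,U)\le4\rho^2$, and $\tau$ is within $2\theta\rho^2$ of optimal on $U$.

A pair on which two orders disagree costs them $1$ in total. So $\tau$ and $\pi^*$ disagree on at most $6\rho^2$ pairs of $U_0$. If two prefixes of equal length each contain $m$ items missing from the other, there are at least $m^2$ disagreements. Hence equal-length prefixes of the two orders on $U_0$ differ in at most $5\rho$ items (compare [14]).

This gives a replacement rule. Suppose at most $y$ extra items are interleaved with one of the two orders on $U_0$. Replace that order by the other, keeping the slots of the extra items. The cost of the pairs containing an extra item changes by at most $5\rho y\le5\theta\rho^2$.

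Apply the rule first to $\tau$ on $U$, with the departing items as extras. Since $\tau$ is nearly optimal on $U$, we get $c(\tau,U_0)\le c(\pi^*,U_0)+7\theta\rho^2$. Then apply it to $\pi^*$ on the stretch, with the arriving items as extras. The loss rises by at most $12\theta\rho^2$.

Doing this in every positive stretch gives a ranking $\pi'$ of loss at most $\mathrm{OPT}+12q\theta\rho^2$. Its staying items follow $\tau$ in every stretch, since in a stretch of zero discount they already did.

*Step 3: Keys.* Give each item a *base key* $z^0_u$. This is $\tau(u)$ if $u$ starts in a stretch, and the first position of its cell otherwise. Call a vector $z\in\{1,\dots,n\}^V$ *admissible* if:

- each cell receives as many keys as it has positions;
- every key in a window cell is the first position of that cell;
- in each stretch, at most $y$ of the original items receive keys outside it, and the others keep their base keys.

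Put $\varphi(a,b)=\alpha_a\mathbf 1[a<b]$ and

$$\Lambda(z)=\sum_{u\ne v}w(v,u)\,\varphi(z_u,z_v).$$

Call an item a *stray* if it starts in a stretch and changes key, or starts in $W$ and receives a key in a stretch. By the capacity condition, there are at most $2(q+1)y$ strays.

Sorting by an admissible $z$ places every item in the cell of its key. The resulting loss exceeds $\Lambda(z)$ by at most the number of tied pairs. There are at most $y|W|$ ties in window cells. There are $O_q(y^2)$ in stretches, where nonstrays have distinct keys. By (5.1), the excess is $O_q(\theta\rho^2)$.

Conversely, $\pi'$ yields an admissible $z^*$ as follows. An item that it places in a window cell takes that cell's first position. An item staying in a stretch keeps its base key. An item arriving in a stretch takes the key of the nearest staying item above it there, or the first position of the stretch if there is none. These keys are nondecreasing along $\pi'$, so $\Lambda(z^*)\le L_w(\pi')$.

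It remains to minimize $\Lambda$ over admissible vectors to within $O_q(\theta\rho^2)$.

*Step 4: Linearization.* Let $e_u(a)$ be the change in $\Lambda(z^0)$ when only the key of $u$ is changed to $a$. Then

$$\Lambda(z)=\Lambda(z^0)+\sum_ue_u(z_u)+Q(z),$$

where

$$Q(z)=\sum_{u\ne v}w(v,u)\big[\varphi(z_u,z_v)-\varphi(z_u,z^0_v)-\varphi(z^0_u,z_v)+\varphi(z^0_u,z^0_v)\big].$$

The bracket has absolute value at most $2$, and it vanishes unless both keys change. Only strays and items of $W$ change keys. So the terms containing a stray total $O_q(y(|W|+y))=O_q(\theta\rho^2)$.

The remaining terms concern items that start and end in $W$. For these, the bracket depends only on the starting and final cells of the two items. Their total is thus a combination of a bounded number of rectangle sums of $w$, with coefficients in $[-2,2]$.

Apply weak regularity to $w$ on $W\times W$. For a small enough $\zeta$, depending only on $q$ and $\theta$, passing to block averages changes this combination by at most $\theta\rho^2$, for every admissible $z$.

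Refine the regularity classes by starting cell, and call the resulting classes *types*. The *profile* of $z$ records how many items of each type go to each window cell. It has a bounded number of entries, whose sum is at most $|W|$. We have shown that $Q(z)$ is within $O_q(\theta\rho^2)$ of a fixed quadratic form in the profile, with coefficients in $[-2,2]$.

Cover all possible profiles by a bounded number of boxes of $\ell_1$-diameter at most $y$. Within one box, the quadratic form varies by at most $4y|W|$. Hence $Q$ varies by $O_q(\theta\rho^2)$ over the admissible vectors with profile in that box.

*Step 5: A flow problem.* For each box, minimize $\sum_ue_u(z_u)$ over the admissible vectors with profile in the box. To do so, regard the original items of each stretch as one additional type. Send one unit of flow from each item, through a node (its type, a cell), to that cell.

The cost of the first arc is the least $e_u(a)$ among the keys allowed to $u$ in that cell. Each cell demands its size. The box constraints and the limits on departures from stretches are integer lower and upper bounds on the second arcs. An integral minimum-cost flow therefore solves the problem exactly.

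For the box containing the profile of $z^*$, the solution satisfies $\Lambda(z)\le\Lambda(z^*)+O_q(\theta\rho^2)$, as required. □

### 5.2 Arbitrary Discounts

We fill the ranking from the top, one piece at a time. The pieces are chosen by the shifting technique [8], which has been used similarly for latency objectives [20].

**PROOF OF THEOREM 1.2.** Assume $\varepsilon\le1/2$. For $b\ge0$, let *band* $b$ consist of the positions with $\alpha_i\in(\varepsilon^{b+1},\varepsilon^b]$. Put $J=\lceil1/\varepsilon\rceil$ and try each residue $s$ modulo $J$. Cut after every band $b\equiv s$. This divides $1,\dots,t$ into nonempty pieces $(n_{j-1},n_j]$, with $n_0=0$.

At stage $j$, the first $n_{j-1}$ positions are already filled. Rank the remaining items under the discount $\alpha_{n_{j-1}+1},\dots,\alpha_{n_j},0,\dots,0$, and use the top of that ranking to fill piece $j$. The positive discounts in a piece differ by a factor of at most $\varepsilon^{-J}$. After rescaling and rounding to powers of $1+\varepsilon$, Proposition 5.1 solves the stage within a factor $(1+\varepsilon)^2$. Repetition makes all stages succeed with probability $0.99$. The final loss is the sum of the stage losses.

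To bound the optimum of stage $j$, order the remaining items as in $\pi^*$. Let $b^*(u)=\sum_{\pi^*(v)>\pi^*(u)}w(v,u)$. An item $u$ that this order puts in piece $j$ has $\pi^*(u)\le n_j$. Its new position is no earlier than $\pi^*(u)$, and the items below it are a subset of those below it in $\pi^*$. Whatever the earlier stages chose, the stage optimum is therefore at most

$$\sum_{\pi^*(u)\le n_j}\min\{\alpha_{\pi^*(u)},\alpha_{n_{j-1}+1}\}\,b^*(u).$$

Sum this over $j$. Suppose $\pi^*(u)$ lies in band $b$, and let $b'\ge b$ be the first band congruent to $s$. The piece containing $\pi^*(u)$ gives $b^*(u)$ the coefficient $\alpha_{\pi^*(u)}$. Later pieces add at most $\varepsilon^{b'+1}/(1-\varepsilon^J)\le2\varepsilon^{b'+1}$.

This addition is at most $2\alpha_{\pi^*(u)}$ when $b\equiv s$, and at most $2\varepsilon\alpha_{\pi^*(u)}$ otherwise. Averaged over $s$, the total bound is at most $(1+4\varepsilon)\mathrm{OPT}$. The best residue thus gives ratio $(1+\varepsilon)^2(1+4\varepsilon)$, and we rescale $\varepsilon$. □

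### 5.3 Putting the Parts Together

**PROOF OF THEOREM 1.1(1).** Construct $\sigma$ and $w'$ as in Section 4, aborting if QuickSort exceeds its budget or no fit is found. Since $\Phi\ge(n-1)/k$, the number of queries is as claimed.

Put $\mu=c_0\varepsilon$, and apply Theorem 1.2 to the preference matrix $(w'+\mu w_\sigma)/(1+\mu)$. Its loss is proportional to $L_{w'}+\mu D$. Let $\hat\pi$ be the output. Using Proposition 4.5 twice, and $\kappa\ge0$ in the middle step, we get

$$\begin{aligned}(1-\mu)L_w(\hat\pi)&\le L_{w'}(\hat\pi)+\kappa+\mu D(\hat\pi)\\&\le(1+\varepsilon)\big(L_{w'}(\pi^*)+\kappa+\mu D(\pi^*)\big)\\&\le(1+\varepsilon)\big((1+\mu)\mathrm{OPT}+2\mu D(\pi^*)\big).\end{aligned}$$

By Proposition 4.1 and Markov's inequality, $D(\pi^*)\le120\,\mathrm{OPT}$ with probability at least $0.95$. The three other failure events have probability at most $0.01$ each. So for small enough $\varepsilon$, with probability at least $0.9$ we have $L_w(\hat\pi)\le(1+O(\varepsilon))\mathrm{OPT}$. □

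## 6. CONCLUSIONS AND DISCUSSIONS

Every nonincreasing discount admits an approximation scheme, but the cost of the judgments ranges from nearly linear to quadratic in the number of items when raters compare pairs. That cost is governed by how quickly the discount falls. The sum of the $x_i$ measures how many items raters must inspect in total, and longer lists can share this work. The largest $x_i$ measures how many different raters must see one item, and longer lists cannot reduce it.

Radinsky and Ailon argued that the collection of judgments should match the method of evaluation. Proposition 3.1 gives a quantitative reason. Knowing the cutoff in advance separates a nearly linear number of comparisons from a quadratic number.

Several questions remain. Our bounds leave a factor $\log^2n$, the power of $\varepsilon$ is not optimized, and the factor $f(\varepsilon)$ in the running time is too large for practical use. The lower bounds concern worst-case multiplicative error, and an additive tolerance may be much cheaper. We have not treated variants of *wpref* that take the discount at the lower position of a pair. Finally, it would be useful to know how the upper bound for $k\ge3$ degrades when decoys make the pairwise marginals only approximately stable.
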